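\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cof}{\operatorname{cof}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\by}{\mathbf{y}}
\newenvironment{proof}{\par\noindent\textbf{Proof.}}{\quad$\Box$\par\medskip}


\begin{document}

\title{Topological optimization in linear elasticity: optimal shapes with prescribed holes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compliance minimization without a perimeter term is commonly regarded as ill posed for
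generic loads, since finer and finer perforations lower the cost. We show that, in plane
elasticity, it is well posed on open sets of loads, with optimal shapes having any number
of holes. Given a smooth simply connected design domain and finitely many smooth nonconvex
holes in it, there is an open set of boundary tractions for which the global minimizer
among all measurable sets exists, is unique, and has holes as close as we wish to the
given ones. Nonconvexity is the right condition: an optimal shape with a strictly convex
hole forces the load into a subspace of infinite codimension. We also examine two fixed
domain approximations considered by Murea and Tiba. The discontinuous one converges to
these shapes. The smooth one misses the minimal cost by an amount independent of the
regularization parameter.

\textbf{Keywords: topological optimization; minimal compliance; existence; global optimality}
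\end{abstract}

\section{Minimal compliance without geometric constraints}

Let $D\subset\mathbb{R}^2$ be a bounded, simply connected domain of class $C^\infty$.
By a \emph{perforated domain} we mean a set $\Omega=D\setminus\overline{\omega}$, where
$\omega=\omega_1\cup\dots\cup\omega_q$, $q\geq1$, and the \emph{holes} $\omega_j$ are Jordan
domains of class $C^4$ with disjoint closures contained in $D$. We put
$\Gamma_j=\partial\omega_j$ and $\Gamma=\partial\omega$. The unit normal $\bn$ points out of
$D$ on $\partial D$ and out of the holes on $\Gamma$. The counterclockwise unit tangent
$\bt$, the arclength $s$ and the curvature $\kappa$ satisfy $\partial_s\bn=\kappa\bt$, so that
$\int_{\Gamma_j}\kappa\,ds=2\pi$. Two perforated domains are close in $C^m$ if one is the image
of the other by a diffeomorphism close to the identity in $C^m$.

We write $\nabla^2$ for the Hessian, $\cof$ for the cofactor matrix, $A:B=\sum a_{ij}b_{ij}$,
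$\chi_\Omega$ for the characteristic function of $\Omega$ and $\|\cdot\|$ for the $L^2$ norm.
The stress produced by a displacement $\by$ is
$\sigma(\by)=\lambda(\nabla\cdot\by)\mathbf{I}+\mu(\nabla\by+\nabla\by^T)$, with constant
$\lambda,\mu>0$. We fix $\alpha\in(0,1)$. The loads belong to the Banach space $\mathcal{H}$ of
all $\bh\in C^{0,\alpha}(\partial D)^2$ which are equilibrated, that is, have zero resultant force
and moment. For a perforated domain, the state system and the cost are
\begin{gather}
\nabla\cdot\sigma(\by)=0\ \hbox{ in }\Omega,\qquad
\sigma(\by)\bn=\bh\ \hbox{ on }\partial D,\qquad
\sigma(\by)\bn=0\ \hbox{ on }\Gamma,\label{state}\\
J_\bh(\Omega)=\int_{\partial D}\bh\cdot\by\,ds+\ell\,|\Omega|,\label{cost}
\end{gather}
with $\ell>0$. This is the problem studied by Murea and Tiba \cite{MT}, here in its pure
traction form: there is no volume load and no clamped part of the boundary. We treat only
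this case.

The competitors will be arbitrary measurable sets. Let $\Sigma(\bh)$ be the set of symmetric
fields $\tau\in L^2(D)^{2\times2}$ with $\nabla\cdot\tau=0$ in $D$ and $\tau\bn=\bh$ on $\partial D$.
The complementary energy density is the positive definite form
$$
Q(\tau)=\frac1E\left((\tr\tau)^2-\beta\det\tau\right),\qquad
E=\frac{4\mu(\lambda+\mu)}{\lambda+2\mu},\quad\beta=\frac{E}{\mu}.
$$
For measurable $\Omega\subset D$ we set, with $\min\emptyset=+\infty$,
\begin{equation}\label{dual}
J_\bh(\Omega)=\min\Big\{\int_DQ(\tau);\ \tau\in\Sigma(\bh),\ \tau=0\hbox{ a.e. in }D\setminus\Omega\Big\}
+\ell\,|\Omega| .
\end{equation}
By the principle of complementary energy, this agrees with (\ref{cost}) for perforated
domains, and more generally for Lipschitz domains with $\partial D\subset\partial\Omega$.
An \emph{optimal shape} is a global minimizer of (\ref{dual}). After a change of units, we
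assume $E=\ell=1$.

It has long been known that optimal shapes may fail to exist, and the problem is usually
described as generically ill posed, see \cite[Chapter 4]{Allaire}. One either relaxes it by
admitting composites \cite{KS}, \cite{AK}, or restricts it by a perimeter term \cite{AB} or a
bound on the number of holes \cite{Chambolle}. The classical exact solutions with holes are
the equal-strength holes \cite{Cherepanov}, \cite{Antipov}, the confocal ellipses and the
Vigdergauz structures \cite{Vig}, \cite{GK}. In all of them the trace of the stress is
constant. As we shall see, this confines the load to a subspace of infinite codimension.
To our knowledge, no optimal shape with a hole was known to persist under all small
perturbations of the load.

Our main result is Theorem \ref{thm:main}. Take any smooth perforated domain whose holes are
not convex. Then there is an open ball of loads $\bh$ for which a perforated domain
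$\Omega_\bh$, arbitrarily close to the given one, satisfies
$$
J_\bh(\Omega)\geq J_\bh(\Omega_\bh)+c\,|\Omega\,\triangle\,\Omega_\bh|^2
\quad\hbox{for every measurable }\Omega\subset D,
$$
with $c>0$. For these loads all minimizing sequences converge to $\Omega_\bh$, and no
microstructure appears. In particular, the loads without an optimal shape are not dense.
Theorem \ref{thm:convex} shows that strictly convex holes are never stable in this way.
Together, the two results determine which shapes are limits of stable optimal shapes
(Corollary \ref{cor}). In the last section we apply them to the fixed domain approximations
of \cite{MT}.

\section{The Airy function and the convex holes}

We recall some classical facts, see \cite{Gurtin}. Along a curve, the traction
$(\cof\nabla^2\phi)\bn$ is the vector $\partial_s\nabla\phi$ rotated by $-\pi/2$. It is
equilibrated on every closed curve. It vanishes on a connected curve if and only if $\phi$
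has there the Cauchy data of an affine function.

Let $\Phi_\bh$ be the Airy function of the full body $D$ under the load $\bh$. It is
biharmonic, and it can be normalized so that $\bh\mapsto\Phi_\bh$ is linear and bounded from
$\mathcal{H}$ to $C^2(\overline{D})$. We have
$\Sigma(\bh)=\{\cof\nabla^2\phi;\ \phi\in\Phi_\bh+H^2_0(D)\}$, and the integrals
$\int_D\Delta\phi$ and $\int_D\det\nabla^2\phi$ are constant on $\Phi_\bh+H^2_0(D)$. Hence
\begin{equation}\label{airy}
J_\bh(\Omega)=c(\bh)+\min\left\{I(\phi,\Omega);\ \phi\in\Phi_\bh+H^2_0(D),\
\nabla^2\phi=0\hbox{ a.e. in }D\setminus\Omega\right\},
\end{equation}
where $c(\bh)$ does not depend on $\Omega$ and
$$
I(\phi,\Omega)=\int_D(\Delta\phi)^2+|\Omega| .
$$

Suppose that $\nabla\cdot\sigma(\by)=0$ in a perforated domain and that the traction is
equilibrated on each boundary component. Then $\sigma(\by)=\cof\nabla^2\phi$ with $\phi$ single
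valued, and $T=\Delta\phi=\tr\sigma(\by)$ satisfies Michell's conditions:
\begin{equation}\label{michell}
\Delta T=0\hbox{ in }\Omega,\qquad
\int_{\Gamma_j}(a\,\partial_\bn T-T\,\partial_\bn a)\,ds=0\quad\hbox{for all $j$ and all affine }a .
\end{equation}
For a harmonic $T$, these integrals do not change when the contour is deformed. They
vanish if $T$ is harmonic across the hole.

If $\phi$ is $C^3$ up to $\Gamma_j$ and has there the Cauchy data of an affine function, then
\begin{equation}\label{bdry}
\nabla^2\phi=T\,\bn\otimes\bn,\qquad\partial_\bn\det\nabla^2\phi=\kappa T^2\qquad\hbox{on }\Gamma_j .
\end{equation}
Indeed, differentiating the first identity along $\Gamma_j$ gives
$\nabla^3\phi(\bt,\bt,\bn)=\kappa T$, and
$\partial_\bn\det\nabla^2\phi=\cof\nabla^2\phi:\partial_\bn\nabla^2\phi=T\,\nabla^3\phi(\bt,\bt,\bn)$.
By the Schauder estimates \cite{ADN}, this applies to the solution of (\ref{state}).
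Finally, if a perforated domain is optimal, the usual shape derivative formula \cite{AJT}
gives $Q(\sigma(\by))=\ell$ on $\Gamma$, that is
\begin{equation}\label{hadamard}
T^2=1\quad\hbox{on }\Gamma .
\end{equation}

\begin{theorem}\label{thm:convex}
There is a linear subspace $\mathcal{H}_1\subset\mathcal{H}$ of infinite codimension with the
following property. If a perforated domain with at least one strictly convex hole is optimal
for $\bh$, then $\tr\sigma(\by)$ is constant and $\bh\in\mathcal{H}_1$.
\end{theorem}

\begin{proof}
Let $\Omega$ be this domain and $\phi$ its Airy function. We first show that there is no point
of $\Omega$ where $\nabla^2\phi$ is positive definite with trace less than $1$.

Suppose that the origin is such a point, with $\nabla^2\phi(0)=\operatorname{diag}(b_1,b_2)$ and
$T_0=b_1+b_2<1$. Let $\mathcal{E}$ be the ellipse with semi-axes $b_2$ along $x_1$ and $b_1$ along
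$x_2$. Its logarithmic potential $v$, with $\Delta v=\chi_{\mathcal{E}}$, satisfies
$T_0\nabla^2v=\nabla^2\phi(0)$ in $\mathcal{E}$. Multiplying $v$ by a cut-off at a large radius $R$
changes $\int(\Delta v)^2$ by $O(R^{-2}\log^2R)$. So there is $\zeta\in C_c^\infty(\mathbb{R}^2)$, equal
to $1$ on $\mathcal{E}$, with $T_0^2\int(\Delta(\zeta v))^2<|\mathcal{E}|$. Let $\phi_2$ be the
second order Taylor polynomial of $\phi$ at $0$ and, for small $t>0$,
$$
\psi_t(x)=-\zeta(x/t)\left(T_0\,t^2v(x/t)+\phi(x)-\phi_2(x)\right).
$$
Then $\nabla^2(\phi+\psi_t)=0$ in $t\mathcal{E}$. Since $\phi$ is biharmonic near $0$,
\begin{align*}
I(\phi+\psi_t,\Omega\setminus t\mathcal{E})-I(\phi,\Omega)&=\int(\Delta\psi_t)^2-t^2|\mathcal{E}|\\
&=t^2\Big(T_0^2\int(\Delta(\zeta v))^2-|\mathcal{E}|+O(t)\Big).
\end{align*}
This is negative for small $t$, which contradicts optimality.

Let $\omega_1$ be strictly convex. By (\ref{hadamard}), after possibly changing the sign of
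$\bh$, we have $T=1$ on $\Gamma_1$. At a point of $\Gamma_1$ with $\kappa>0$, (\ref{bdry}) shows that
$\nabla^2\phi$ is positive definite on a short normal segment in $\Omega$. Thus $T\geq1$ on this
segment, and $\partial_\bn T\geq0$ at the point. Such points are dense in $\Gamma_1$. Taking $a=1$ in
(\ref{michell}), we get $\partial_\bn T=0$ on $\Gamma_1$. Hence $T=1$ in $\Omega$, by uniqueness in the
Cauchy problem.

Let $\mathcal{H}_0$ be the space of loads $(\cof\nabla^2v)\bn\in\mathcal{H}$, where $v$ is harmonic in
some inner neighborhood of $\partial D$ and $C^2$ up to $\partial D$. Since $\phi-|x|^2/4$ is harmonic
in $\Omega$, we have $\bh\in\mathcal{H}_1:=\mathcal{H}_0+\mathbb{R}\bn$. If an element of $\mathcal{H}_0$
vanishes on an arc, then $v$ is affine near $\partial D$, again by Cauchy uniqueness, and the
element is zero. The loads vanishing on a fixed small arc form a space of infinite dimension.
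So $\mathcal{H}_0$ and $\mathcal{H}_1$ have infinite codimension.
\end{proof}

\section{A sufficient condition for global optimality}

In this section, $\Omega_0=D\setminus\overline{\omega}$ is a fixed perforated domain of class
$C^\infty$. We denote by $d$ the signed distance to $\Gamma$, negative in the holes. We take
$d_0>0$ so small that $\{|d|\leq2d_0\}$ is a tubular neighborhood of $\Gamma$ contained in $D$.
Functions on $\Gamma$, as well as $\bn$, are extended to it as constants along the normals.
For a small function $\xi$ on $\Gamma$, let $X_\xi(x)=x+\zeta_0(x)\xi(x)\bn(x)$, where $\zeta_0$ is a
fixed cut-off function, equal to $1$ near $\Gamma$ and supported in $\{|d|<d_0\}$. The images of
$\Omega_0$, $\omega$, $\Gamma$ by $X_\xi$ are denoted by $\Omega_\xi$, $\omega_\xi$, $\Gamma_\xi$.

To exclude any gain from adding material in the holes, we use the following objects.
A symmetric matrix field $N\in C^2(\overline{\omega})$ is called a \emph{positive field} if
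\begin{gather}
\nabla\cdot(\nabla\cdot N)=0\hbox{ in }\omega,\qquad N\bn=0\hbox{ on }\Gamma,\label{pos1}\\
\tr N>0\hbox{ in }\overline{\omega},\qquad\det N>0\hbox{ in }\omega,\qquad
\partial_\bn\det N<0\hbox{ on }\Gamma.\label{pos2}
\end{gather}
Its \emph{flux} is the function $k=-(\nabla\cdot N)\cdot\bn$ on $\Gamma$. Two integrations by
parts give
\begin{equation}\label{flux}
\int_\omega N:\nabla^2\psi=\int_\Gamma k\psi\,ds,\qquad\forall\psi\in H^2(\omega).
\end{equation}
In particular, $k$ is orthogonal to the affine functions on each $\Gamma_j$. On $\Gamma$ we have
$N=(\tr N)\,\bt\otimes\bt$. Therefore $(\nabla\cdot N)\cdot\bn=\bn\cdot(\partial_\bn N)\bn-\kappa\tr N$ and
$\partial_\bn\det N=(\tr N)\,\bn\cdot(\partial_\bn N)\bn$. It follows that
\begin{equation}\label{kk}
k-\kappa\tr N=-\frac{\partial_\bn\det N}{\tr N}>0\quad\hbox{on }\Gamma .
\end{equation}

\begin{proposition}\label{prop:field}
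A positive field exists if and only if none of the holes is convex. It can then be chosen in
$C^\infty(\overline{\omega})$.
\end{proposition}

\begin{proof}
We may assume $q=1$. If $\omega$ is convex, (\ref{kk}) gives $k>0$, which contradicts
$\int_\Gamma k\,ds=0$.

If $\omega$ is not convex, then $\kappa<0$ at some point. In suitable coordinates centered there,
$\omega$ is locally given by $x_2>f(x_1)$, with $f''\leq-c<0$ for $|x_1|\leq a$. Put
$$
\rho_1(t)=e^{-1/(a^2-t^2)}\ \hbox{ for }|t|<a,\qquad\rho_2(t)=e^{-1/(b-t)}\ \hbox{ for }t<b,
$$
both extended by zero, where $b>0$ is small. We have $\rho_1''\geq-C\rho_1$, and
$\rho_2'\leq-b^{-2}\rho_2$ for $t\geq0$. With $\mathbf{w}=(1,f'(x_1))$, define
$$
N_0=\rho_1(x_1)\,\rho_2(x_2-f(x_1))\,\mathbf{w}\otimes\mathbf{w}
$$
in this chart, and $N_0=0$ in the rest of $\overline{\omega}$. This field is smooth and positive
semidefinite, and $N_0\bn=0$ on $\Gamma$. Since $\nabla\cdot\mathbf{w}=0$ and
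$\mathbf{w}\cdot\nabla(x_2-f(x_1))=0$, we obtain
$\nabla\cdot N_0=\rho_1'\rho_2\mathbf{w}+\rho_1\rho_2\,(0,f'')$ and
$$
\nabla\cdot(\nabla\cdot N_0)=\rho_1''\rho_2+f''\rho_1\rho_2'\geq(c\,b^{-2}-C)\rho_1\rho_2 .
$$
For small $b$, this is nonnegative and not identically zero.

Let $N_1$ be a smooth positive semidefinite field equal to $\bt\otimes\bt$ on $\Gamma$. For $i=0,1$,
solve $-\Delta G_i=\nabla\cdot(\nabla\cdot N_i)$ in $\omega$, $G_i=0$ on $\Gamma$. By the strong maximum
principle and Hopf's lemma, $G_0\geq2c_1|d|$ with $c_1>0$. Hence $G=G_0+tG_1\geq c_1|d|$ for a
small $t>0$. The field $N=N_0+tN_1+G\,\mathbf{I}$ satisfies (\ref{pos1}) and has positive trace in
$\overline{\omega}$. Its smaller eigenvalue is at least $G$, so $\det N\geq\frac12c_1|d|\tr N$.
This gives (\ref{pos2}).
\end{proof}

\begin{remark}
By (\ref{pos1}), $\cof N$ is the strain of an infinitesimal motion which expands the hole
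and preserves arclength on its boundary. Proposition \ref{prop:field} is thus akin to the
existence of expansive motions of nonconvex polygons, due to Connelly, Demaine and Rote
\cite{CDR}.
\end{remark}

\begin{proposition}\label{prop:stab}
Let $N$ be a smooth positive field with flux $k$. Let $\xi\to0$ in $C^{4,\alpha}(\Gamma)$. Let
$\widetilde{k}$ be functions on $\Gamma_\xi$, orthogonal to the affine functions on each component,
such that $\widetilde{k}\circ X_\xi\to k$ in $C^{1,\alpha}(\Gamma)$. Then $\widetilde{k}$ is eventually the
flux of a positive field $\widetilde{N}$ in $\omega_\xi$, and $\widetilde{N}\circ X_\xi\to N$ in
$C^2(\overline{\omega})$. If $\xi=0$ and $\widetilde{k}$ is smooth, then $\widetilde{N}$ is smooth.
\end{proposition}

\begin{proof}
Again let $q=1$. We can write $\nabla\cdot N=\nabla^\perp b=(-\partial_2b,\partial_1b)$, and then
$\partial_sb=k$. As $\widetilde{k}$ has zero mean, there is $\widetilde{b}$ with
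$\partial_s\widetilde{b}=\widetilde{k}$ on $\Gamma_\xi$ and $\widetilde{b}\circ X_\xi\to b$ in
$C^{2,\alpha}(\overline{\omega})$. It suffices to extend harmonically the boundary values of
$\widetilde{b}\circ X_\xi-b$.

The field $\mathbf{v}=\nabla^\perp\widetilde{b}$ has resultant
$\int_{\omega_\xi}\mathbf{v}=-\int_{\Gamma_\xi}x\,\widetilde{k}\,ds=0$. Its moment tends to that of
$\nabla\cdot N$, which is zero because $N$ is symmetric and $N\bn=0$. For a test function $\zeta$,
the moment of $\nabla^\perp\zeta$ is $-2\int\zeta$. So, after adding to $\widetilde{b}$ a vanishingly small
multiple of a fixed test function, $\mathbf{v}$ is equilibrated.

The field $N^\sharp=(\nabla X_\xi\,N\,\nabla X_\xi^T)\circ X_\xi^{-1}$ is symmetric and satisfies
$N^\sharp\bn=0$ on $\Gamma_\xi$. Hence $\mathbf{v}-\nabla\cdot N^\sharp$ is equilibrated, and it tends to zero
in $C^{1,\alpha}$. We solve
$$
\nabla\cdot\sigma(\by)=\mathbf{v}-\nabla\cdot N^\sharp\hbox{ in }\omega_\xi,\qquad\sigma(\by)\bn=0\hbox{ on }\Gamma_\xi .
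$$
The Schauder estimates are uniform for small $\xi$, so $\sigma(\by)\to0$ in $C^{2,\alpha}$.
The field $\widetilde{N}=N^\sharp+\sigma(\by)$ satisfies (\ref{pos1}) and has flux $\widetilde{k}$.
Its determinant vanishes on $\Gamma_\xi$, so (\ref{pos2}) follows from the convergence in $C^1$.
The last assertion follows from elliptic regularity.
\end{proof}

We next need two inequalities. If $\xi$ is small in $C^1$ and $|u|\leq1$, then
\begin{equation}\label{layer}
\int_D|u\zeta|\leq C\Big(\int_D|u|\dist(x,\Gamma_\xi)\Big)^{1/2}
\|\zeta\|^{1/2}\|\zeta\|_{H^1(D)}^{1/2},\qquad\forall\zeta\in H^1(D),
\end{equation}
with $C$ independent of $\xi$. Outside $\{|d|<d_0\}$, this is the Cauchy--Schwarz inequality.
Inside, $\dist(x,\Gamma_\xi)\leq|d-\xi|\leq C\dist(x,\Gamma_\xi)$, and on each normal segment $\Upsilon$,
$$
\Big(\int_\Upsilon|u|\Big)^2\leq4\int_\Upsilon|u|\,|d-\xi|,\qquad
\sup_\Upsilon\zeta^2\leq C\|\zeta\|_{L^2(\Upsilon)}\|\zeta\|_{H^1(\Upsilon)} .
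$$
Integration along $\Gamma$ and H\"older's inequality give (\ref{layer}). With $\zeta=1$, we get
\begin{equation}\label{area}
|A|^2\leq C\int_A\dist(x,\Gamma_\xi)\quad\hbox{for measurable }A\subset D.
\end{equation}
The second inequality involves, for large $L$, the weight
$$
w_{\xi,L}=\dist(\cdot,\Gamma_\xi)+L\,\chi_{\{d>1/L\}} .
$$

\begin{proposition}\label{prop:ineq}
For every $\eta>0$ there is $L\geq1$ with the following property. Let $\|\xi\|_{C^1}\leq1/L$,
let $\Omega\subset D$ be measurable and $\psi\in H^2_0(D)$. Put $u=\chi_\Omega-\chi_{\Omega_\xi}$ and
$r=\Delta\psi-u$. Then
$$
\|\nabla\psi\|^2\leq\eta\int_D|u|\,w_{\xi,L}+L\|r\|^2 .
$$
\end{proposition}

\begin{proof}
Otherwise, for $L=i\to\infty$ there are $\xi_i$, $u_i$, $\psi_i$, $r_i$ as in the statement, with
\begin{equation}\label{contra}
\nu_i^2:=\|\nabla\psi_i\|^2>\eta\int_D|u_i|\,w_{\xi_i,i}+i\|r_i\|^2 .
\end{equation}
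Since $\nu_i\leq C\|u_i+r_i\|\leq C+C\nu_i/\sqrt{i}$, the sequence $\nu_i$ is bounded and
$\|r_i\|\to0$. The set $\{u_i=-1\}$ lies in $\{d\geq-1/i\}$. Its part in $\{|d|\leq1/i\}$ has area
$O(1/i)$, and so has its part in $\{d>1/i\}$, by (\ref{contra}). We also have
$\int_D(u_i+r_i)=\int_D\Delta\psi_i=0$, so the area of $\{u_i=1\}$ tends to zero as well.
Thus $\|u_i\|\to0$ and $\nu_i\to0$.

Extend $\widehat{\psi}_i=\psi_i/\nu_i$ by zero to a function in $H^2(\mathbb{R}^2)$. On a subsequence,
$\widehat{\psi}_i\to\widehat{\psi}$ weakly in $H^1$ and strongly in $L^2$. For a compact set
$K\subset\mathbb{R}^2\setminus\Gamma$, (\ref{contra}) gives
$$
\|\Delta\widehat{\psi}_i\|_{L^1(K)}\leq C_K(\nu_i/\eta+i^{-1/2})\to0 .
$$
So $\widehat{\psi}$ is harmonic outside $\Gamma$. It vanishes outside $D$, hence in the connected set
$\mathbb{R}^2\setminus\overline{\omega}$. It is then a harmonic function in $H^1_0(\omega)$, and
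$\widehat{\psi}=0$. Finally, (\ref{layer}) and (\ref{contra}) yield
$$
1=-\frac1{\nu_i}\int_D(u_i+r_i)\widehat{\psi}_i
\leq C\eta^{-1/2}\|\widehat{\psi}_i\|^{1/2}+i^{-1/2}\|\widehat{\psi}_i\|\to0,
$$
which is impossible.
\end{proof}

\begin{proposition}\label{prop:suff}
For any $c_0,C_0>0$ there are $L\geq1$ and $\delta_0>0$ with the following property.
Let $0<\delta\leq\delta_0$ and $\xi\in C^4(\Gamma)$ with $\|\xi\|_{C^1}\leq1/L$. Let
$\phi_*\in W^{2,\infty}(D)$ be affine in each hole of $\Omega_\xi$. Assume that:
\begin{enumerate}
\item[i)] $\Delta\phi_*=1+\delta p$ in $\Omega_\xi$, where $p$ is harmonic, $C^1$ up to $\Gamma_\xi$ and
zero on $\Gamma_\xi$, and $\partial_\bn p$ is the flux of a positive field $N$ in $\omega_\xi$;
\item[ii)] $\tr N$ has an extension $W\in C^2(\overline{D})$ with $0\leq W\leq C_0$ and
$|\nabla^2W|\leq C_0$;
\item[iii)] $\gamma\geq c_0\,w_{\xi,L}$ a.e. in $D$, where
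$$
\gamma=p-W\det\nabla^2\phi_*\ \hbox{ in }\Omega_\xi,\qquad\gamma=\frac{\det N}{\tr N}\ \hbox{ in }\omega_\xi .
$$
\end{enumerate}
Then, for all $\phi\in\phi_*+H^2_0(D)$ and all measurable $\Omega\subset D$,
\begin{equation}\label{key}
I(\phi,\Omega)\geq I(\phi_*,\Omega_\xi)+c_0\delta\int_{\Omega\triangle\Omega_\xi}\dist(x,\Gamma_\xi)
-C\int_{D\setminus\Omega}\left(|\nabla^2\phi|+|\nabla^2\phi|^2\right),
\end{equation}
with $C$ independent of $\phi$ and $\Omega$.
\end{proposition}

\begin{proof}
We take $L$ from Proposition \ref{prop:ineq} with $\eta=c_0/(2C_0)$, and $\delta_0=1/(3C_0L)$.
Extend $p$ and $N$ by zero to $D$ and put
$$
\psi=\phi-\phi_*,\quad B=\nabla^2\psi,\quad u=\chi_\Omega-\chi_{\Omega_\xi},\quad r=\Delta\psi-u,
$$
and $e=\chi_{D\setminus\Omega}(|\nabla^2\phi|+|\nabla^2\phi|^2)$. We have
$$
I(\phi,\Omega)=\int_D(\Delta\phi-\chi_\Omega)^2+2\int_D\Delta\phi_*-2\int_{D\setminus\Omega}\Delta\phi,
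\qquad\Delta\phi-\chi_\Omega=\delta p+r .
$$
By Green's formula and (\ref{flux}),
$\int_Dp\,\Delta\psi=\int_{\Gamma_\xi}\psi\,\partial_\bn p\,ds=\int_DN:B$. Therefore
\begin{equation}\label{expand}
I(\phi,\Omega)-I(\phi_*,\Omega_\xi)\geq\|r\|^2+2\delta\int_D(N:B-pu)-C\int_De .
\end{equation}

We claim that, almost everywhere in $D$,
\begin{equation}\label{point}
N:B-pu\geq W\det B+|u|\gamma-\frac{W}{4}r^2-Ce .
\end{equation}
We use the inequality $4\det A\leq(\tr A)^2$ for symmetric $A$, and distinguish four cases.
\begin{itemize}
\item In $\Omega\cap\Omega_\xi$, we have $N=0$, $u=0$ and $\tr B=r$, so (\ref{point}) holds.
\item In $\Omega\cap\omega_\xi$, we have $p=0$, $u=1$, $W=\tr N$ and $\tr(WB-\cof N)=Wr$. Hence
$$
N:B-W\det B-\frac{\det N}{W}=-\frac{\det(WB-\cof N)}{W}\geq-\frac{W}{4}r^2 .
$$
\item In $\Omega_\xi\setminus\Omega$, we have $u=-1$. The left-hand side is
$p=\gamma+W\det\nabla^2\phi_*$, and $|\det B-\det\nabla^2\phi_*|\leq Ce$.
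\item In $\omega_\xi\setminus\Omega$, we have $u=0$ and $B=\nabla^2\phi$, so $|N:B|+W|\det B|\leq Ce$.
\end{itemize}
This proves (\ref{point}). Since $\psi\in H^2_0(D)$, integration by parts gives
$$
\int_DW\det\nabla^2\psi=-\frac12\int_D(\cof\nabla^2W)\nabla\psi\cdot\nabla\psi\geq-C_0\|\nabla\psi\|^2 .
$$
We insert (\ref{point}) in (\ref{expand}) and use iii) and Proposition \ref{prop:ineq}. We obtain
$$
I(\phi,\Omega)-I(\phi_*,\Omega_\xi)\geq\Big(1-\frac{\delta C_0}{2}-2\delta C_0L\Big)\|r\|^2
+c_0\delta\int_D|u|\,w_{\xi,L}-C\int_De .
$$
The first coefficient is positive, and (\ref{key}) follows.
\end{proof}

\begin{remark}\label{rem:sign}
Adding a constant multiple of $\det\nabla^2\psi$ is the classical translation method, which
certifies the solutions with constant trace \cite{GK}. Multipliers of the determinant that
depend on $x$ appear in other problems, see \cite{GKLP}, \cite{BKV}. Our condition iii) was
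suggested by the gradient formula of \cite{MT}, whose sign condition in the material reads
$T^2-\beta\det\nabla^2\phi\geq1$. We shall see in Theorem \ref{thm:fixed} that this inequality
always fails near a hole. Condition iii) implies the same inequality with the constant
$\beta$ replaced by the small function $2\delta W(x)$.
\end{remark}

\section{Optimal shapes with prescribed holes}

Assume for the moment that $\Gamma$ is analytic, and let $k$ be an analytic function on
$\Gamma$. By the Cauchy--Kovalevskaya theorem, after reducing $d_0$, there are analytic functions
$p_0$ and $\phi^\delta$ near $\{|d|\leq d_0\}$ such that
\begin{equation}\label{CK}
\begin{array}{ll}
\Delta p_0=0, & p_0=0,\quad\partial_\bn p_0=k\ \hbox{ on }\Gamma,\\[2pt]
\Delta\phi^\delta=1+\delta p_0,\qquad & \phi^\delta=0,\quad\partial_\bn\phi^\delta=0\ \hbox{ on }\Gamma .
\end{array}
\end{equation}
Here $\phi^\delta=(1-\delta)\phi^0+\delta\phi^1$. These functions satisfy the free boundary conditions,
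but in general they do not extend up to $\partial D$. We shall approximate them by global ones,
and then restore the free boundary conditions by moving $\Gamma$.

\begin{proposition}\label{prop:ift}
Let $m\geq4$ and $U=\{|d|<d_*\}$, with $0<d_*<d_0$. There are $\delta_1,C>0$ with the following
property. If $0\leq\delta\leq\delta_1$, $\Phi\in C^{m+3}(\overline{U})$ and
$\nu:=\|\nabla^2(\Phi-\phi^\delta)\|_{C^{m+1}(\overline{U})}\leq\delta_1$, then there are
$\xi\in C^{m,\alpha}(\Gamma)$, depending continuously on $\Phi$, and a function $v$ in $\Omega_\xi$ such that:
\begin{enumerate}
\item[a)] $v$ has zero Cauchy data on $\partial D$, and $\Delta v$ satisfies (\ref{michell}) in $\Omega_\xi$;
\item[b)] on each component of $\Gamma_\xi$, $\Phi+v$ has the Cauchy data of an affine function and
$\Delta(\Phi+v)=1$;
\item[c)] $\|\xi\|_{C^{m,\alpha}(\Gamma)}+\|\nabla^2v\|_{C^{m-1,\alpha}(\overline{\Omega}_\xi)}\leq C\nu$.
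\end{enumerate}
\end{proposition}

\begin{proof}
Only $\nabla^2\Phi$ matters, so we consider $\Phi$ modulo locally affine functions. For small
$\xi\in C^{m,\alpha}(\Gamma)$, we solve $\nabla\cdot\sigma(\by)=0$ in $\Omega_\xi$ with
$$
\sigma(\by)\bn=0\hbox{ on }\partial D,\qquad\sigma(\by)\bn=-(\cof\nabla^2\Phi)\bn\hbox{ on }\Gamma_\xi .
$$
The traction is equilibrated on each boundary component. Hence $\sigma(\by)=\cof\nabla^2v$, where
$v$ satisfies a) and the first part of b).

Pull this problem back by $X_\xi$. Its coefficients depend smoothly on
$\nabla X_\xi\in C^{m-1,\alpha}$, and its data are a $C^1$ function of $(\xi,\Phi)$ with values in
$C^{m-1,\alpha}(\Gamma)$. We normalize $\by$ modulo rigid motions and add a rigid motion as an unknown
volume load, which is zero for equilibrated data. The problem is then an isomorphism in
H\"older spaces \cite{ADN}. Consequently,
$(\xi,\Phi)\mapsto(\nabla^2v)\circ X_\xi\in C^{m-1,\alpha}(\overline{\Omega}_0)$ is of class $C^1$, and so is
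$$
\mathcal{G}(\xi,\Phi)=(\Delta\Phi+\Delta v)\circ X_\xi\big|_\Gamma-1\in C^{m-1,\alpha}(\Gamma).
$$
At $(0,\phi^\delta)$ we have $v=0$ and $\mathcal{G}=0$. It is enough to show that
$\mathcal{L}=\partial_\xi\mathcal{G}(0,\phi^0)$ is invertible. The implicit function theorem then gives
a locally unique, Lipschitz solution $\xi(\Phi)$, with $\xi(\phi^\delta)=0$, and c) follows.

Let $Y$ be the space of $\zeta\in H^2(\Omega_0)$ with zero Cauchy data on $\partial D$, whose trace on
each $\Gamma_j$ is that of an affine function $a_j$. For such $\zeta$, put
$\xi_\zeta=-\partial_\bn(\zeta-a_j)$ on $\Gamma_j$. The estimates for the Dirichlet problem give
$\|\zeta\|_{H^2}\leq C(\|\Delta\zeta\|+\sum|a_j|)$. The last term is of finite rank, and $\Delta\zeta=0$
implies $\zeta=0$ by Cauchy uniqueness. Hence $\|\Delta\zeta\|$ is an equivalent norm on $Y$.

We have $\Delta\phi^0=1$ in $U$, and the derivative of $\xi\mapsto\nabla\phi^0\circ X_\xi|_\Gamma$ at $0$ is
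$\xi\mapsto\xi\bn$. Since $\by=0$ at the base point, only the variation of the boundary data
contributes to $\mathcal{L}$. Thus $\mathcal{L}\xi=\Delta\dot{v}|_\Gamma$, where $\dot{v}$ is the Airy function
of a traction problem in $\Omega_0$, with zero Cauchy data on $\partial D$ and
$\partial_s\nabla\dot{v}=-\partial_s(\xi\bn)$ on $\Gamma$. This means that $\dot{v}\in Y$ and $\xi_{\dot{v}}=\xi$.
By (\ref{michell}) and Green's formula,
\begin{equation}\label{lin}
\int_{\Omega_0}\Delta\dot{v}\,\Delta\zeta=\int_\Gamma(\mathcal{L}\xi)\,\xi_\zeta\,ds,\qquad\forall\zeta\in Y .
\end{equation}
The choice $\zeta=\dot{v}$ shows that $\mathcal{L}$ is injective.

Given $b\in C^{m-1,\alpha}(\Gamma)$, there is $\widehat{v}\in Y$ with
$\int_{\Omega_0}\Delta\widehat{v}\,\Delta\zeta=\int_\Gamma b\,\xi_\zeta\,ds$ for all $\zeta\in Y$. Test functions with
zero trace show that $\Delta\widehat{v}$ is harmonic and takes the value $b$ on $\Gamma$, in the sense of
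transposition. By regularity for the Dirichlet problem, $\Delta\widehat{v}$ is $C^{m-1,\alpha}$ up to
$\Gamma$, and then $\widehat{v}$ is $C^{m+1,\alpha}$ up to $\Gamma$. So $\xi:=\xi_{\widehat{v}}\in C^{m,\alpha}(\Gamma)$.
For the corresponding $\dot{v}$, the function $\zeta=\dot{v}-\widehat{v}$ has $\xi_\zeta=0$. By (\ref{lin})
and the definition of $\widehat{v}$, we get $\|\Delta\zeta\|=0$. Hence $\mathcal{L}\xi=b$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Omega_0\subset D$ be a perforated domain of class $C^\infty$, none of whose holes is convex.
Let $m\geq4$ and let $\mathcal{V}$ be a neighborhood of $\Omega_0$ in $C^m$. There are an open ball
$\mathcal{O}\subset\mathcal{H}$, centered at a smooth load, a continuous map $\bh\mapsto\Omega_\bh$ from
$\mathcal{O}$ to $\mathcal{V}$, and $c>0$, such that
\begin{equation}\label{growth}
J_\bh(\Omega)\geq J_\bh(\Omega_\bh)+c\,|\Omega\,\triangle\,\Omega_\bh|^2
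\end{equation}
for all $\bh\in\mathcal{O}$ and all measurable $\Omega\subset D$. In particular, $\Omega_\bh$ is the unique
optimal shape, up to null sets.
\end{theorem}

\begin{proof}
We identify $x$ with $z=x_1+ix_2$. For a real function $\phi$, we have
$4\det\nabla^2\phi=(\Delta\phi)^2-|4\partial_z^2\phi|^2$. To satisfy condition iii) of Proposition
\ref{prop:suff}, we shall keep the Airy function close to $\phi^\delta$ near the holes and make
$\partial_z^2\phi$ very large away from them.

\medskip
\textbf{Step 1.} \emph{The local data.}
After a small perturbation, we may assume that the holes are analytic and still not convex.
Proposition \ref{prop:field} gives a smooth positive field. We approximate its flux by analytic
functions, and subtract from them their $L^2(\Gamma_j)$ projections on the affine functions.
By Proposition \ref{prop:stab}, we obtain a smooth positive field $N$ with analytic flux $k$.
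Let $W_0>0$ be a smooth extension of $\tr N$ to $\overline{D}$. With the notation (\ref{CK}), put
$$
F_0=4\partial_z^2\phi^0,\qquad
\gamma_0=p_0-W_0\det\nabla^2\phi^0=p_0+\frac{W_0}{4}\left(|F_0|^2-1\right).
$$
By (\ref{bdry}) and (\ref{kk}), $\gamma_0=0$ and $\partial_\bn\gamma_0=k-\kappa W_0>0$ on $\Gamma$.
Reducing $d_0$, we find $c_0>0$ such that
\begin{equation}\label{margin}
\partial_\bn\gamma_0\geq4c_0\ \hbox{ in }\{|d|\leq d_0\},\qquad
\frac{\det N}{\tr N}\geq2c_0|d|\ \hbox{ in }\omega .
\end{equation}
Let $C_0=1+\max(W_0+|\nabla^2W_0|)$, and let $L$, $\delta_0$ be given by Proposition \ref{prop:suff}.

\medskip
\textbf{Step 2.} \emph{Two auxiliary functions.}
Let $f=W_0\overline{F_0}$. For small $d_1>0$, the function
$$
f(z)-\frac1\pi\int_{\{|d|<2d_1\}}\frac{\partial_{\bar z}f(z')}{z-z'}\,dx'
$$
is holomorphic in $\{|d|<2d_1\}$ and differs from $f$ by $O(d_1|\log d_1|)$. By Runge's theorem,
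we can therefore fix $d_1\leq\min(1/L,d_0/8)$ and a rational function $\Lambda$, whose finite
poles lie in $\{d<-d_0\}$, such that
\begin{equation}\label{Lambda}
|\Lambda-W_0\overline{F_0}|^2\leq c_0d_1W_0\quad\hbox{in }\{|d|\leq d_1\}.
\end{equation}
Let $P$ be the denominator of $\Lambda$ in lowest terms. It has no zero in $\{d\geq-d_0\}$.

Hilbert's lemniscate theorem \cite{Ransford} states that, for a compact set $K$ with connected
complement and an open set $V\supset K$, there is a polynomial of modulus less than $1$ on $K$ and
greater than $1$ outside $V$. We fix a polynomial $Z$ with
\begin{equation}\label{lemn}
|Z|<1\ \hbox{ in }\{d\leq d_1/2\},\qquad|Z|>1\ \hbox{ in }\{d\geq d_1\},
\end{equation}
and put $U=\{|d|<d_1/2\}$. All the objects introduced so far remain fixed. The only
parameter left is a large integer $M$, and we set $\delta=M^{-2}$.

\medskip
\textbf{Step 3.} \emph{The loads.}
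We first construct a function $\Psi_M$, biharmonic in $\{d>-d_0/2\}$, such that $\Delta\Psi_M$
satisfies (\ref{michell}) and
\begin{equation}\label{Psi}
\|\Psi_M-\phi^\delta\|_{C^{m+3}(\{|d|\leq d_1\})}\leq\delta^2,\qquad
|\nabla^2\Psi_M|\leq M^C\ \hbox{ in }\overline{\Omega}_0 .
\end{equation}
Let $\zeta$ be a cut-off function supported in $\{|d|<d_0\}$ and equal to $1$ in $\{|d|\leq d_0/2\}$.
For $j=0,1$, the function $\Delta^2(\zeta\phi^j)$ is the sum of a part supported in $\{d\leq-d_0/2\}$ and
a part supported in $\{d\geq d_0/2\}$. Convolution with the fundamental solution of $\Delta^2$ gives
$\zeta\phi^j=\phi^j_{\rm ext}+\phi^j_{\rm int}$. The first term is biharmonic in $\{d>-d_0/2\}$ and the
second in $\{d<d_0/2\}$.

The components of $\{d<d_0/2\}$ are simply connected, so there
$\phi^j_{\rm int}=\re(\bar zg_1+g_2)$ with $g_1$, $g_2$ holomorphic. By the Bernstein--Walsh theorem
\cite{Ransford}, a function holomorphic near a compact set with connected complement is
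approximated on it by polynomials of degree $n$ with error $O(e^{-cn})$. We apply this to $g_1$,
$g_2$ on $\{d\leq d_0/4\}$, with $n$ a large multiple of $\log M$. The polynomials are uniformly
bounded on a disc, so they and their first two derivatives are at most $C^n\leq M^{C'}$ in
$\overline{D}$. We define $\Psi_M$ by substituting them for $g_1$, $g_2$ in the decomposition of
$(1-\delta)\phi^0+\delta\phi^1$. Cauchy's estimates give (\ref{Psi}). The integrals in (\ref{michell})
vanish for $\Delta\phi^\delta$, because $k$ is orthogonal to the affine functions. They vanish for
$\Delta\Psi_M$ too, because $\Psi_M-\phi^\delta$ extends biharmonically across the holes.

Next, let $S=PZ^M$. Both $S$ and $\Lambda S$ are polynomials. Choose polynomials $f_1$, $f_2$ with
$f_1'=-\Lambda S/8$ and $f_2''=S/2$. The biharmonic polynomial $\Theta_M=\re(\delta\bar zf_1+f_2)$ satisfies
\begin{equation}\label{Theta}
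\Delta\Theta_M=-\frac\delta2\re(\Lambda S),\qquad4\partial_z^2\Theta_M=S-\frac\delta4\,\bar z\,(\Lambda S)' .
\end{equation}
In $\overline{\Omega}_0$ we have $|S|\geq c|Z|^M$, and hence
\begin{equation}\label{deriv}
\delta\,|(\Lambda S)'|\leq C\delta M(1+|Z|^M)\leq CM^{-1}(1+|S|).
\end{equation}
By (\ref{lemn}), the norm of $\nabla^2\Theta_M$ in $C^{m+1}(\overline{U})$ is exponentially small in $M$.
We set
$$
\bh_M=\left(\cof\nabla^2(\Psi_M+\Theta_M)\right)\bn\ \hbox{ on }\partial D,\qquad
\mathcal{O}=\{\bh\in\mathcal{H};\ \|\bh-\bh_M\|_{\mathcal{H}}<\delta^2\}.
$$
The load $\bh_M$ is smooth and equilibrated. Below, all estimates are uniform in
$\bh\in\mathcal{O}$ as $M\to\infty$.

\medskip
\textbf{Step 4.} \emph{The shapes.}
For $\bh\in\mathcal{O}$, put $\Phi=\Psi_M+\Theta_M+\Phi_{\bh-\bh_M}$. The last term is $O(\delta^2)$ in
$C^2(\overline{D})$ and, by interior estimates, in $C^{m+3}(\overline{U})$. Proposition \ref{prop:ift}
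applies with $\nu=O(\delta^2)$ and gives $\xi$ and $v$. We define $\Omega_\bh=\Omega_\xi$. This domain
depends continuously on $\bh$ and belongs to $\mathcal{V}$ for large $M$.

By b), $\phi_*=\Phi+v$ extends to a function in $W^{2,\infty}(D)$ which is affine in each hole. By a),
$\cof\nabla^2\phi_*\in\Sigma(\bh)$. The function $p=(\Delta\phi_*-1)/\delta$ is harmonic in $\Omega_\xi$ and zero on
$\Gamma_\xi$. Since $\Delta\phi_*$ satisfies (\ref{michell}), $\partial_\bn p$ is orthogonal to the affine functions
on each component of $\Gamma_\xi$. Moreover,
\begin{equation}\label{near}
\nabla^2\phi_*=\nabla^2\phi^\delta+O(\delta^2),\qquad p=p_0+O(\delta)\qquad
\hbox{in }C^{m-1,\alpha}(\overline{U\cap\Omega_\xi}).
\end{equation}
By Proposition \ref{prop:stab}, $\partial_\bn p$ is the flux of a positive field $\widetilde{N}$, and
$\widetilde{N}\circ X_\xi\to N$ in $C^2$. Applying a bounded extension operator to
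$\tr\widetilde{N}\circ X_\xi-\tr N$, we extend $\tr\widetilde{N}$ to a function $W$ with $W\to W_0$ in
$C^2(\overline{D})$. For large $M$ we have $\delta\leq\delta_0$ and $\|\xi\|_{C^1}\leq1/L$, and conditions i) and
ii) of Proposition \ref{prop:suff} hold.

\medskip
\textbf{Step 5.} \emph{Condition iii).}
Since $d_1\leq1/L$, we have $w_{\xi,L}=\dist(\cdot,\Gamma_\xi)$ in $\{d\leq d_1\}$. We consider four regions.

In the holes, $\gamma\circ X_\xi\to\det N/\tr N$ in $C^1(\overline{\omega})$, and both functions vanish on
$\Gamma$. By (\ref{margin}), $\gamma\geq c_0\dist(\cdot,\Gamma_\xi)$ for large $M$.

In $U\cap\Omega_\xi$, (\ref{near}) gives $\gamma-\gamma_0\to0$ in $C^1$. Also $\gamma=0$ on $\Gamma_\xi$, by
(\ref{bdry}). Integrating along the normals and using (\ref{margin}), we get
$\gamma\geq c_0(d-\xi)\geq c_0\dist(\cdot,\Gamma_\xi)$.

For the other two regions, we write $T=\Delta\phi_*$ and $F=4\partial_z^2\phi_*$, so that
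$\gamma=p+\frac{W}{4}(|F|^2-T^2)$. In $\{d_1/2\leq d\leq d_1\}$, the size of $S$ is not controlled.
From (\ref{Psi})--(\ref{deriv}) and c), we have there
\begin{gather*}
p=p_0-\frac12\re(\Lambda S)+O(\delta),\qquad T=1+O(\delta)(1+|S|),\\
F=F_0+S+O(M^{-1})(1+|S|).
\end{gather*}
The terms of $\gamma$ which are linear in $S$ almost cancel:
$$
\gamma=\gamma_0+\frac12\re\left((W_0\overline{F_0}-\Lambda)S\right)+\frac{W_0}{4}|S|^2+o(1)(1+|S|^2).
$$
By (\ref{Lambda}), the modulus of the second term is at most $\frac18W_0|S|^2+\frac12c_0d_1$.
As $\gamma_0\geq4c_0d$ and $d\geq d_1/2$, we obtain, for large $M$,
$$
\gamma\geq3c_0d-o(1)\geq2c_0d\geq c_0\dist(\cdot,\Gamma_\xi).
$$

In $\overline{D}\cap\{d\geq d_1\}$, (\ref{lemn}) shows that $|S|$ grows exponentially with $M$,
uniformly. It dominates the bound $M^C$ in (\ref{Psi}). Hence $|F|\geq|S|/2$, $|p|\leq C|S|$ and
$T=o(|S|)$. So $\gamma\to+\infty$ uniformly, while $w_{\xi,L}$ stays bounded.

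We now fix a large $M$. Proposition \ref{prop:suff} applies. For the competitors in
(\ref{airy}), the last integral in (\ref{key}) is zero. Thus (\ref{key}) and (\ref{area}) give
(\ref{growth}).
\end{proof}

\begin{remark}
The high power in Step 3 is borrowed from complex analysis, where similar terms are used
to push holomorphic discs along complex tangent directions \cite{FG}. The resulting loads are
large and oscillating, and the ball $\mathcal{O}$ is small. We make no claim about the usual
benchmark loads. Example 1 below needs no oscillating term.
\end{remark}

Let us call a perforated domain \emph{stably optimal} if it belongs to a family of perforated
domains $\Omega_\bh$, indexed by an open set of loads and continuous in $C^2$, such that each
$\Omega_\bh$ is optimal for $\bh$.

\begin{corollary}\label{cor}
A perforated domain of class $C^\infty$ is a $C^2$ limit of stably optimal domains if and only
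if none of its holes has everywhere positive curvature.
\end{corollary}

\begin{proof}
A hole with everywhere positive curvature keeps this property under small $C^2$ perturbations.
By Theorem \ref{thm:convex}, a stably optimal domain with such a hole would give a nonempty open
subset of $\mathcal{H}$ inside the proper subspace $\mathcal{H}_1$, which is impossible. Conversely,
if each hole has a point with $\kappa\leq0$, an arbitrarily small smooth perturbation makes all the
holes nonconvex, and Theorem \ref{thm:main} applies.
\end{proof}

\section{Fixed domain approximations and examples}

For a density $\theta$ with $0<\inf\theta\leq\theta\leq1$, let
$$
\mathcal{J}(\theta)=\min_{\tau\in\Sigma(\bh)}\int_D\frac{Q(\tau)}{\theta}+\int_D\theta .
$$
The first term is the compliance of $D$ for the stress law $\theta\sigma(\by)$. In \cite{MT}, the
density is $H^\epsilon(g)$ or $H_\epsilon(g)$, where
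$$
H^\epsilon(t)=\left\{\begin{array}{ll}1-\frac12e^{-t/\epsilon},&t\geq0,\\[2pt]
\frac12e^{t/\epsilon},&t<0,\end{array}\right.
\qquad
H_\epsilon(t)=\left\{\begin{array}{ll}1,&t\geq0,\\ \epsilon,&t<0.\end{array}\right.
$$
In our setting, the control $g$ ranges over $X(D)=\{g\in C(\overline{D});\ g=0\hbox{ on }\partial D\}$.
The limit $\epsilon\to0$ is studied in \cite{MT} for fixed $g$. We can now compare the minimization
problems themselves.

\begin{theorem}\label{thm:fixed}
i) Let $\bh$ and $\Omega_\bh$ be as in Theorem \ref{thm:main}. As $\epsilon\to0$,
$$
\inf_{g\in X(D)}\mathcal{J}(H_\epsilon(g))=J_\bh(\Omega_\bh)+O(\epsilon).
$$
If $g_\epsilon$ attains this infimum up to $\epsilon$, then
$|\{g_\epsilon\geq0\}\,\triangle\,\Omega_\bh|=O(\sqrt{\epsilon})$.

ii) Let $\bh$ be any load for which some perforated domain $\Omega$ is optimal. Then
$\inf_{g\in X(D)}\mathcal{J}(H^\epsilon(g))$ does not depend on $\epsilon$ and is strictly smaller than
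$J_\bh(\Omega)$.
\end{theorem}

\begin{proof}
i) Let $\Omega=\{g\geq0\}$ and let $\phi$ be the Airy function of the minimizing stress. Since $Q$ is
positive definite,
$$
\mathcal{J}(H_\epsilon(g))\geq c(\bh)+I(\phi,\Omega)+c\Big(\frac1\epsilon-1\Big)\int_{D\setminus\Omega}|\nabla^2\phi|^2 .
$$
By (\ref{key}), (\ref{area}) and Young's inequality, for small $\epsilon$,
$$
\mathcal{J}(H_\epsilon(g))\geq J_\bh(\Omega_\bh)+c\,|\Omega\,\triangle\,\Omega_\bh|^2-C\epsilon .
$$
For $g=-\dist(\cdot,\Omega_\bh)$, the stress of $\Omega_\bh$ gives
$\mathcal{J}(H_\epsilon(g))\leq J_\bh(\Omega_\bh)+\epsilon|D|$. Both assertions follow.

ii) The infimum does not depend on $\epsilon$ because $H^\epsilon(g)=H^1(g/\epsilon)$. Let $\tau$ be the
stress of $\Omega$, extended by zero. By (\ref{hadamard}), $T$ is a constant $\pm1$ on $\Gamma_1$, and
$Q(\tau)=1$ there. By (\ref{michell}) and (\ref{bdry}),
$$
\int_{\Gamma_1}\partial_\bn Q(\tau)\,ds=\pm2\int_{\Gamma_1}\partial_\bn T\,ds-\beta\int_{\Gamma_1}\kappa\,ds=-2\pi\beta<0 .
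$$
So there are a disc $K\subset\Omega$ and $b\in(1/2,1)$ with $Q(\tau)\leq b^2$ in $K$. Let $\theta$ be equal
to $b$ in $K$, to $1$ in $\Omega\setminus K$ and to $0$ in the holes. Choose $g_i\in X(D)$, nonnegative in
$\Omega$, with $H^\epsilon(g_i)\to\theta$ a.e. Using the same stress $\tau$ and dominated convergence, we get
$$
\limsup_{i\to\infty}\mathcal{J}(H^\epsilon(g_i))\leq\int_\Omega\Big(\frac{Q(\tau)}{\theta}+\theta\Big)
\leq J_\bh(\Omega)-(1-b)^2|K| .
$$
\end{proof}

\begin{remark}
Minimizing $\mathcal{J}(H^\epsilon(g))$ over all $g$ amounts to the convex problem of the variable
thickness sheet \cite{RT}. The same effect of a strictly increasing regularization of the
Heaviside function was noticed in image segmentation \cite{CEN}. Part ii) adds that a single
hole in the optimal shape makes this convexification inexact. It concerns global infima, and
does not conflict with the decrease of the cost observed numerically in \cite{MT}.
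\end{remark}

\medskip
\textbf{Example 1. A thin frame}

Let $\omega$ be any nonconvex analytic Jordan domain, and let $D$ be a large disc. Perform Step 1 of
the proof of Theorem \ref{thm:main}. Take as new design domain $D'=\{d<d_1\}$, with
$d_1\leq\min(1/L,d_0)$, and as load $(\cof\nabla^2\phi^\delta)\bn$ on $\partial D'$. For small $\delta$, conditions
i)--iii) hold in $D'$ with $\xi=0$, $p=p_0$ and $W=W_0$, by (\ref{margin}). Proposition
\ref{prop:ineq} applies to $\psi\in H^2_0(D')$ and to the sets $\Omega\cup(D\setminus D')$, so the proof of
Proposition \ref{prop:suff} is unchanged. The unique optimal shape in $D'$ is therefore
$D'\setminus\overline{\omega}$. Here the hole is exactly the given one, and the loads stay bounded in every
$C^m$ norm as $\delta\to0$.

\medskip
\textbf{Example 2. Prescribed volume}

Let $\ell$ vary again. For $(\bh,\ell)$ close to $(\bh_M,1)$, the unique optimal shape is
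$\Omega_{\bh/\sqrt{\ell}}$, and its area $V(\bh,\ell)$ is continuous. This shape is also the unique minimizer
of the compliance among the sets of the same area. Two different values of $\ell$ cannot give the
same area: the two shapes would coincide, whereas $T^2=\ell$ on the boundary of the holes. So $V$
is strictly monotone in $\ell$. By the intermediate value theorem, the pairs $(\bh,V(\bh,\ell))$ cover
a neighborhood of $(\bh_M,V(\bh_M,1))$. Hence compliance minimization with prescribed volume also
has a unique solution, with holes close to the given ones, for an open set of loads and volumes.

\begin{thebibliography}{99}

\bibitem{ADN} S. Agmon, A. Douglis, L. Nirenberg, Estimates near the boundary for solutions of
elliptic partial differential equations satisfying general boundary conditions I, II,
Comm. Pure Appl. Math. 12 (1959), 623--727; 17 (1964), 35--92.

\bibitem{Allaire} G. Allaire, Shape Optimization by the Homogenization Method, Springer, New York, 2002.

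\bibitem{AJT} G. Allaire, F. Jouve, A.-M. Toader, Structural optimization using sensitivity
analysis and a level-set method, J. Comput. Phys. 194 (2004), 363--393.

\bibitem{AK} G. Allaire, R. V. Kohn, Optimal design for minimum weight and compliance in plane
stress using extremal microstructures, Eur. J. Mech. A Solids 12 (1993), 839--878.

\bibitem{AB} L. Ambrosio, G. Buttazzo, An optimal design problem with perimeter penalization,
Calc. Var. Partial Differential Equations 1 (1993), 55--69.

\bibitem{Antipov} Y. A. Antipov, Slit maps in the study of equal-strength cavities in
$n$-connected elastic planar domains, arXiv:1703.04896.

\bibitem{BKV} J. Bevan, M. Kru\v{z}\'{\i}k, J. Valdman, Hadamard's inequality in the mean,
Nonlinear Anal. 243 (2024).

\bibitem{Chambolle} A. Chambolle, A density result in two-dimensional linearized elasticity,
and applications, Arch. Ration. Mech. Anal. 167 (2003), 211--233.

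\bibitem{CEN} T. F. Chan, S. Esedo\={g}lu, M. Nikolova, Algorithms for finding global minimizers
of image segmentation and denoising models, SIAM J. Appl. Math. 66 (2006), 1632--1648.

\bibitem{Cherepanov} G. P. Cherepanov, Inverse problems of the plane theory of elasticity,
J. Appl. Math. Mech. 38 (1974), 915--931.

\bibitem{CDR} R. Connelly, E. D. Demaine, G. Rote, Straightening polygonal arcs and convexifying
polygonal cycles, Discrete Comput. Geom. 30 (2003), 205--239.

\bibitem{FG} F. Forstneri\v{c}, J. Globevnik, Discs in pseudoconvex domains,
Comment. Math. Helv. 67 (1992), 129--145.

\bibitem{GKLP} N. Ghoussoub, Y.-H. Kim, H. Lavenant, A. Z. Palmer, Hidden convexity in a problem
of nonlinear elasticity, arXiv:2004.10287.

\bibitem{GK} Y. Grabovsky, R. V. Kohn, Microstructures minimizing the energy of a two phase
elastic composite in two space dimensions I, II, J. Mech. Phys. Solids 43 (1995), 933--947, 949--972.

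\bibitem{Gurtin} M. E. Gurtin, The linear theory of elasticity, Handbuch der Physik VIa/2,
Springer, Berlin, 1972.

\bibitem{KS} R. V. Kohn, G. Strang, Optimal design and relaxation of variational problems I--III,
Comm. Pure Appl. Math. 39 (1986), 113--137, 139--182, 353--377.

\bibitem{MT} C. M. Murea, D. Tiba, Topological optimization and minimal compliance in linear
elasticity, arXiv:1909.05592.

\bibitem{Ransford} T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

\bibitem{RT} M. P. Rossow, J. E. Taylor, A finite element method for the optimal design of
variable thickness sheets, AIAA J. 11 (1973), 1566--1569.

\bibitem{Vig} S. Vigdergauz, Two-dimensional grained composites of extreme rigidity,
J. Appl. Mech. 61 (1994), 390--394.

\end{thebibliography}

\end{document}
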